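# Squared Labels Learn Polynomial Representations with the Optimal Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree $p$ polynomial of $r$ hidden directions in $\mathbb R^d$ can be learned from $d^2\,\mathrm{poly}(r)$ Gaussian samples when its expected Hessian is well conditioned. Without such a condition, correlational methods need about $d^{p/2}$ samples. Methods that transform the labels need only $C(r,p)\,d$, but no polynomial bound on $C(r,p)$ is available. We determine the best exponent of $d$ that is compatible with polynomial dependence on $r$, for regression with centered noise of constant variance.

The answer is $d^{k(p)/2}$, where
$$k(p)=\max\{2,\ \min(p-2,12),\ p-4\}.$$
A spectral algorithm that uses only the label and its square learns every such polynomial from $\tilde O(d^{k(p)/2})\,\mathrm{poly}(r/\varepsilon)$ samples. In particular, all cubics and quartics are learned from $\tilde O(d)\,\mathrm{poly}(r/\varepsilon)$ samples. We prove a matching lower bound for arbitrary statistical queries, for every $p$, at rank $r=d^{o(1)}$.

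## 1 Introduction

Polynomials of few relevant directions, $f^\star(x)=g(Ux)$ with $U\in\mathbb R^{r\times d}$, are a basic model of representation learning. Kernel methods need $d^p$ samples to learn them, while a learner who knows $U$ needs $r^p$. Damian, Lee and Soltanolkotabi [1] showed that gradient descent succeeds with $d^2r+dr^p$ samples if $\mathbb E[\nabla^2f^\star]$ is well conditioned on the hidden subspace. They supported this non-degeneracy assumption with a $d^{p/2}$ lower bound for correlational queries.

That lower bound does not constrain algorithms that transform the labels. For constant $r$, such algorithms learn every polynomial from $\tilde O(d)$ samples [2, 4]. However, the constant in Chen and Meka's algorithm comes from a compactness argument, and the explicit bound they suggest is exponential in $r^2$ [2, Remark 1.4]. So the known general guarantees give up either the small exponent of $d$ or the polynomial dependence on $r$. This leads to our question:

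> With polynomial dependence on the number of relevant directions and no non-degeneracy assumption, how many samples does efficient learning take?

We answer it for every degree.

| degree $p$ | $2,3,4$ | $5,\dots,14$ | $15$ | $\ge16$ |
|---|---|---|---|---|
| $k(p)$ | $2$ | $p-2$ | $12$ | $p-4$ |
| samples | $d$ | $d^{p/2-1}$ | $d^6$ | $d^{p/2-2}$ |

1. **Sample complexity.** Every degree $p$ polynomial of $r$ directions can be learned efficiently from $\tilde O(d^{k(p)/2})\,\mathrm{poly}(r/\varepsilon)$ samples. This covers the data model of [1] with the non-degeneracy assumption removed. See Theorem 1.
2. **Transfer learning.** The algorithm returns a representation on which other polynomials of the same directions can be learned, at a cost independent of $d$. See Corollary 1.
3. **Lower bound.** No statistical query learner has a smaller exponent, whatever label transformations it uses. From degree five on, linear sample complexity is therefore impossible for such learners without further assumptions. See Theorem 2.
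4. **Structure of polynomials.** Both bounds follow from a sharp statement about how many low Hermite components of $g$ and $g^2$ can be negligible at the same time. See Theorem 3.

## 2 Setup

### 2.1 Input Distribution and Target Function

We observe independent pairs $(x,y)$ with $x\sim N(0,I_d)$ and $y=f^\star(x)+\epsilon$.

**Assumption 1.** The target $f^\star$ is a polynomial of degree at most $p$ with $\mathbb E[f^\star(x)^2]\le1$. It satisfies $f^\star(x)=f^\star(\Pi^\star x)$, where $\Pi^\star$ projects onto a subspace $S^\star$ of dimension at most $r$.

**Assumption 2.** For constants $\varsigma\ge0$ and $B>0$,
$$\mathbb E[\epsilon\mid x]=0,\qquad \mathbb E[\epsilon^2\mid x]=\varsigma^2,\qquad \mathbb E[e^{|\epsilon|/B}\mid x]\le2 .$$

This is the usual homoscedastic regression model. It includes noiseless labels, Gaussian noise, and the $\pm\varsigma$ noise of [1].

### 2.2 Statistical Queries

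A statistical query (SQ) learner adaptively chooses functions $q(x,y)\in[-1,1]$. For each one it receives $\mathbb E[q]$ up to an adversarial error of at most $\tau$. As usual, tolerance $\tau$ is read as a budget of $\tau^{-2}$ samples.

### 2.3 Notation

We fix $p\ge2$ and write $k=k(p)$. The constants $C,c$ and those in $\lesssim$ and $O(\cdot)$ depend only on $p,\varsigma,B$. The notation $\tilde O$ hides powers of $\log(dr/\varepsilon)$.

For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm. For matrices it is the operator norm. The operator $P_{[a,b]}$ projects onto Hermite degrees $a,\dots,b$, and $P_{<k}=P_{[0,k-1]}$. We use hypercontractivity freely: $\|g\|_{L^q}\le q^{\deg(g)/2}\|g\|$ for $q\ge2$.

## 3 Main Results

The algorithm grows a subspace $V$ one direction at a time. Write $x=x_V+x_\perp$, and let $\nabla_\perp$ be the gradient in $x_\perp$. Let $\mathcal H_V$ be an orthonormal basis of the polynomials of degree at most $2p$ in $x_V$ and at most $k-1$ in $x_\perp$. Let $Z_V(x,y)$ be the matrix with columns
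$$y^j\big(h(x)\,x_\perp-\nabla_\perp h(x)\big),\qquad j\in\{1,2\},\quad h\in\mathcal H_V .$$

> **Algorithm 1.** Input: batch size $n$ and threshold $\eta$. Start from $V=\{0\}$.
> 1. Average $Z_V$ over two fresh batches to obtain $\hat A_1$ and $\hat A_2$.
> 2. Compute the top unit eigenvector $w$ of $\frac12(\hat A_1\hat A_2^\top+\hat A_2\hat A_1^\top)$. If its eigenvalue is at least $2\eta$, add $w$ to $V$ and return to step 1.
> 3. On a fresh batch, estimate by sample means the Hermite coefficients of $y$ in $x_V$ up to degree $p$. Return the resulting polynomial $\hat f$ and the subspace $V$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$. For suitable $n$ and $\eta$, the following holds with probability at least $0.99$. Algorithm 1 uses
$$\tilde O\big(d^{k(p)/2}\big)\,(r/\varepsilon)^{O(p)}$$
samples, runs in time polynomial in this number, and returns $\hat f$ and $V$ with $\|\hat f-f^\star\|\le\varepsilon$ and $\dim V\lesssim r^{10}/\varepsilon^4$.

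No condition number appears. For transfer, the source task must of course depend on every direction of $S^\star$.

**Corollary 1.** Suppose also that $\mathbb E[\nabla f^\star\nabla f^{\star\top}]\succeq\gamma\Pi^\star$. Then every unit-norm degree $p$ polynomial of $\Pi^\star x$ is within $p\varepsilon/\sqrt\gamma$ of a degree $p$ polynomial of $x_V$. Step 3 learns it to that accuracy plus $\varepsilon$ from $(r/\varepsilon)^{O(p)}$ target samples.

The exponent in Theorem 1 cannot be improved by statistical queries.

**Theorem 2.** Fix $p\ge2$, $\varsigma>0$ and $\delta\in(0,1/4)$. For all large $d$ there is a finite family of distributions satisfying Assumptions 1 and 2, with $B=O(1)$ and $r=\exp(O(\sqrt{\log d}))$, that has the following property. Let an SQ learner make at most $\exp(d^{\delta/k})$ queries of tolerance
$$\tau\ge d^{-k(p)/4+\delta}.$$
Then on a uniformly random member of the family, its output satisfies $\|\hat f-f^\star\|^2>1/3$ with probability $1-o(1)$.

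In every member and for every $x$, the conditional density of the noise is within a factor $1\pm o(1)$ of one fixed logistic density.

Since $r=d^{o(1)}$, no factor $\mathrm{poly}(r)$ can compensate for a smaller power of $d$. The hard noise has exactly constant mean and variance, but its higher moments depend slightly on $x$. We do not prove the lower bound for noise that is exactly independent of $x$.

The function $k(p)$ comes from the following result.

**Theorem 3.**

(a) Every mean-zero polynomial $g$ of degree at most $p$ in $r$ variables satisfies
$$\|g\|^2\lesssim r^4\Big(\|g\|\,\|P_{[1,k]}g\|+\|P_{[1,k]}g^2\|\Big).$$

(b) For every $\zeta\in(0,1/2)$ there is a polynomial $g$ of degree at most $p$ in $\exp(O(\sqrt{\log(1/\zeta)}))$ variables with
$$\|g\|=1,\qquad P_{<k}\,g=0,\qquad \|P_{[1,k-1]}g^2\|\le\zeta .$$

Thus $g$ or $g^2$ always carries an inverse polynomial signal by degree $k(p)$. Below that degree, both signals can be smaller than every power of $1/r$.

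## 4 Related Work

For constant rank, Chen and Meka [2] gave the first algorithm with sample complexity nearly linear in $d$. The generative exponent [3] and the generative leap [4] characterize the exponent of $d$ for a fixed link function, and both are at most $2$ for polynomials. Diakonikolas, Iakovidis, Kane and Ren [5] give general algorithms and SQ lower bounds, with exponential cost in the rank. Theorem 2 shows that the fixed-rank prediction of linear sample complexity can fail by a factor $d^{p/2-O(1)}$ at subpolynomial rank.

Polynomial dependence on the rank was known under non-degeneracy [1]. For sums of powers it was known at the correlational rate $d^{\lceil p/2\rceil}$ [6]. Defilippis et al. [7] study separable models with many indices. To our knowledge, Theorem 1 is the first guarantee for all degree $p$ polynomials that is polynomial in $r$ and beats $d^{p/2}$.

The ingredients of Algorithm 1 are not new. Powers of the label were used for dimension reduction by Yin and Cook [8], and they explain the gains from reusing samples in gradient methods [9, 10]. Conditioning on directions already found comes from [2, 4, 5]. The unfolded moment estimator with its diagonal removed is a split-sample version of the one in [4], which builds on [11]. Our contribution to the upper bound is Theorem 3(a), which shows that these two powers of the label always suffice.

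The last step of our lower bound is the standard hidden subspace argument [12, 13]. The new part is the polynomial in Theorem 3(b). Its analysis uses the fact that partial transposition reduces the norm of a Wishart matrix, an idea from quantum information [14].

## 5 Proof Sketches

### 5.1 Proof of Theorem 1

Suppose that neither $g$ nor $g^2$ has non-constant Hermite components of low degree. Then $v(t)=\mathbb E[g(\sqrt{1+t}\,z)^2]$ is constant to high order at $t=0$.

Substitute $u=t/(1+t)$. The function $(1-u)^pv$ is then a weighted sum of squares, and each square involves only a few consecutive powers of $u$. Their number is set by the width of the Hermite support of $g$.

- With one power, the sum cannot match $(1-u)^p$ even to first order.
- With two powers, it can match to fifth order for the relevant degrees, but it fails by order six or eight.
- With three powers, it can match to every order needed.

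These cases give the values $p-2$, $12$ and $p-4$. Applying Theorem 3(a) conditionally on $x_V$ shows that Algorithm 1 finds a new direction until $V$ explains the target.

### 5.2 Proof of Theorem 2

The calculation above controls only the radial part of $g^2$. We turn it into a random polynomial whose square has no non-constant low-degree part in expectation. A single draw leaves an error, which we measure in a suitable operator norm.

An error that is small in this norm can be cancelled in expectation by a second random polynomial. We put at least half of the degree of this correction on new variables, so that it does not interact with the first polynomial below degree $k$. Each correction multiplies the dimension by a constant and divides the error by a power of the dimension. The error therefore decays superpolynomially.

Finally, summing independent copies makes the signal in all other functions of the label small. A $1\pm o(1)$ change in the noise density removes what is left without changing the noise mean or variance.

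## 6 Discussion and Future Work

For homoscedastic regression with polynomial dependence on the rank, label transformations save exactly a factor $d$ over correlational methods for $4\le p\le14$. They save exactly $d^2$ for $p\ge16$. Squaring the label achieves the whole saving.

Two questions remain. The first is whether Theorem 2 holds for independent noise or noiseless labels, where Theorem 1 still applies. A natural route is to extend Theorem 3(b) to all powers of $g$. The second is whether gradient training of a network can attain the rate of our spectral algorithm.

## Appendix A. Proof of Theorem 3(a)

Let $C_j=\mathbb E[\nabla^jg]$ and $v(t)=\mathbb E[g(\sqrt{1+t}\,z)^2]=\sum_{i\le p}v_it^i$. The heat equation gives $v_i=\mathbb E[\Delta^i(g^2)]/(2^ii!)$. Hence
$$v_0=\|g\|^2,\qquad |v_i|\lesssim r^{i/2}\,\|P_{[2i,2i]}\,g^2\|.\tag{1}$$
Parseval's identity for $N(0,(1+t)I)$ gives
$$v(t)=\sum_j\frac{(1+t)^j}{j!}\Big\|\sum_{a\ge0}\frac{(t/2)^a}{a!}\,C_{j+2a}(I^{\otimes a})\Big\|_F^2.\tag{2}$$

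**Lemma 1.** If $g=P_{[k+1,p]}\,g$, then $\|g\|^2\lesssim r^4\|P_{[1,k]}g^2\|$.

*Proof.* For $p\le14$, at most two consecutive Hermite degrees occur in $g$. Then (2) gives $v_1=\sum_jj\|C_j\|_F^2/j!\ge\|g\|^2$, and (1) proves the claim. The case $p=15$ follows from $p=16$, because $k(15)=k(16)$.

Now let $p\ge16$, so that only $C_{p-3},\dots,C_p$ can be nonzero. Put $u=t/(1+t)$ and multiply (2) by $(1-u)^p=(1+t)^{-p}$. For $j=p-2i$ and for $j=p-1-2i$, only $a\in\{i-1,i\}$ contributes. Also $(1-u)^it^i=u^i$ and $(1-u)^it^{i-1}=u^{i-1}(1-u)$. Therefore
$$(1-u)^pv=\sum_iv_i\,u^i(1-u)^{p-i}$$
is a sum of polynomials of the forms
$$u^{j}(\alpha+\beta u)^2\quad\text{and}\quad(1-u)\,u^{j}(\alpha+\beta u)^2,\qquad j\text{ even}.\tag{3}$$

We construct a linear functional $\mathcal L$ that is nonnegative on (3) and negative on $(1-u)^p$. Take $\rho_0,\dots,\rho_{J-1}\in(0,1)$, and set $\rho_j=0$ for $j\ge J$. Define $\mathcal L(1)=1$ and $\mathcal L(u^j)=\rho_0\cdots\rho_{j-1}$. Computing two $2\times2$ determinants shows that $\mathcal L$ is nonnegative on (3) if, for every even $j<J$,
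$$\rho_j\le\rho_{j+1},\qquad \rho_j(1-\rho_{j+1})^2\le\rho_{j+1}(1-\rho_j)(1-\rho_{j+2}).\tag{4}$$

For $16\le p\le19$, take $J=6$ and the following exact decimals. Substitution verifies (4) and the last column.

| $p$ | $\rho_0$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho_4=\rho_5$ | $\mathcal L((1-u)^p)$ |
|---|---|---|---|---|---|---|
| 16 | .125 | .134 | .200 | .209 | .250 | $<-0.005$ |
| 17 | .118 | .126 | .188 | .195 | .230 | $<-0.006$ |
| 18 | .111 | .118 | .175 | .181 | .213 | $<-0.002$ |
| 19 | .105 | .111 | .164 | .169 | .198 | $<-0.002$ |

For $p\ge20$, take $J=8$ and $\rho_j=c_j/(p-j)$, where $c_0=c_1=5/2$ and $c_2=\dots=c_7=3$. The first inequality in (4) is clear. For $j=0$, the second is equivalent to $p^2/2-25p/4+12\ge0$. For $j=2,4,6$, it follows from $(p-j-4)^2\ge p-j-1$. All of these hold. Moreover,
$$\mathcal L((1-u)^p)=\sum_{j=0}^8(-1)^j\frac{c_0\cdots c_{j-1}}{j!}<-0.04 .$$

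In every case $\mathcal L$ annihilates multiples of $u^{J+1}$. Applying it to $(1-u)^pv$ gives
$$0\le-0.002\,v_0+C\sum_{i=1}^J|v_i|.$$
Since $J\le8$ and $2J\le k$, the lemma follows from (1). ∎

For a general mean-zero $g$, write $g=g_0+g_1$ with $g_0=P_{[1,k]}g$. Hypercontractivity gives $\|g^2-g_1^2\|\lesssim\|g_0\|\|g\|$. Applying Lemma 1 to $g_1$ proves Theorem 3(a). ∎

## Appendix B. Proof of Theorem 3(b)

For $p\le4$, take $g=\mathrm{He}_2(z_1)/\sqrt2$. The case $p=15$ follows from $p=14$. In the remaining cases $p-k=2w$, where $w=1$ for $5\le p\le14$ and $w=2$ for $p\ge16$.

Put $\ell=\lfloor(k-1)/2\rfloor$. For $0\le i\le\lfloor p/2\rfloor$, put
$$\lambda_i=p-2i,\qquad A_i=\{a\ge0:\ i-w\le a\le i\}.$$
Thus $k\le\lambda_i+2a\le p$ for $a\in A_i$.

### B.1 The Radial Problem

**Lemma 2.** There are positive definite matrices $B^i\in\mathbb R^{A_i\times A_i}$ such that
$$\sum_i(1+t)^{\lambda_i}\sum_{a,a'\in A_i}B^i_{aa'}\,t^{a+a'}\equiv1\pmod{t^{\ell+1}}.$$

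*Proof.* Let $u=t/(1+t)$. The polynomials $(1+t)^iu^a$, $a\in A_i$, form a basis of $\mathrm{span}\{t^a:a\in A_i\}$. So we must write $(1-u)^p$, modulo $u^{\ell+1}$, as a sum over $i$ of positive definite forms in $(u^a)_{a\in A_i}$.

It suffices to represent every series $\sum s_ju^j$ near $(1-u)^p$ by positive semidefinite forms. Indeed, we can then first subtract a small multiple of $\sum_i\sum_{a\in A_i}u^{2a}$.

Let $w=2$, and suppose the lowest remaining term is $eu^{2j}$ with $e>0$. Subtract $eu^{2j}(1+\alpha u+\beta u^2)^2$. Choose $\alpha$ to cancel the coefficient of $u^{2j+1}$. Choose $\beta$ negative enough to leave a positive coefficient at $u^{2j+2}$. Repeat for $j=0,\dots,\lfloor\ell/2\rfloor$.

Let $w=1$, so that $\ell\le5$. Modulo $u^{\ell+1}$, the series equals
$$\sum_{2j\le\ell}e_ju^{2j}\Big(1+\frac{s_{2j+1}}{2e_j}u\Big)^2,\qquad e_0=s_0,\quad e_{j+1}=s_{2j+2}-\frac{s_{2j+1}^2}{4e_j}.$$
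For $(1-u)^p$ we get $e_0=1$, $e_1=p(p-2)/4$ and $e_2=p(p-1)(p-2)(p-7)/72$. The last is needed only when $p\ge11$. So all required $e_j$ are positive, and they stay positive for nearby series. ∎

### B.2 A Norm on Tensors

For a tensor $T$ over $\mathbb R^n$ with $j$ indices, called legs, write $\mathrm{He}[T]=\langle T,\mathrm{He}_j(z)\rangle$. This does not depend on the order of the legs. The Hermite product formula says that $\mathrm{He}[T]\,\mathrm{He}[T']$ is the sum, over all partial matchings of legs of $T$ with legs of $T'$, of $\mathrm{He}$ of the contracted tensor.

If $T$ has $2j$ legs, define its *size* $|T|$ as $n^j$ times its smallest operator norm among all arrangements of its legs as an $n^j\times n^j$ matrix. None of the following operations increases size:

- tensoring with $Q/n$, where $Q$ is an orthogonal projection;
- applying an orthogonal projection to one leg;
- contracting two legs.

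The first two are immediate. For the third, contracting a row leg with a column leg multiplies the operator norm by at most $n$. Contracting two legs on the same side costs at most $\sqrt n$, and moving one leg across to restore the balance costs another $\sqrt n$.

For an even polynomial $F$ of degree at most $2\ell$, let $|F|$ be the infimum of $\sum|T|$ over finite representations $F=\sum\mathrm{He}[T]$. Since $\|T\|_F\le|T|$, we have $\|F\|\lesssim|F|$. Regarding $F$ as a polynomial on $\mathbb R^{Kn}$ multiplies $|F|$ by at most $K^\ell$.

### B.3 One Correction

**Lemma 3.** There are an integer $K\ge2$ and a constant $c>0$ with the following property. Let $n$ be a multiple of $K$, and call the first $n/K$ coordinates *old*. For every even $F$ of degree at most $2\ell$ with $|F|\le c$, there is a polynomial $h$ on $\mathbb R^n$ such that:

1. every Hermite monomial of $h$ has degree in $[k,p]$, and at most half of that degree lies on old coordinates;
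2. $|P_{<k}h^2-1-F|\lesssim n^{-1/2}\log n$.

*Proof.* Constants below do not depend on $K$ or $n$. Let $Q_o$ project onto the old coordinates, and let $Q_f=I-Q_o$. Let $\Pi_s$ project onto the span of the standard basis tensors with at most $s$ old indices, with $\Pi_s=0$ for $s<0$.

Independently for each $i$, draw jointly Gaussian centered tensors $(Y_{i,a})_{a\in A_i}$ with $\lambda_i$ legs and covariance
$$n^{-\lambda_i}\big(B^i\otimes I+D^i\big).$$
The symmetric perturbations $D=(D^i)$ will be chosen with $\|D\|=\max_i\|D^i\|$ smaller than the least eigenvalue of every $B^i$. Set
$$h=\sum_i\sum_{a\in A_i}\mathrm{He}\Big[(I/n)^{\otimes a}\otimes\Pi_{\lambda_i/2-a}Y_{i,a}\Big].$$
The $(i,a)$ term has degree $\lambda_i+2a$ and old degree at most $\lambda_i/2+a$. This gives property 1. All these degrees have the same parity, so $h^2$ is even. Since $\lambda_i+2\min(a,a')\ge k>2\ell$, we also have
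$$\ell-a-a'\le\lambda_i/2-\max(a,a')\qquad(a,a'\in A_i).\tag{5}$$

**Step 1: the leading terms of the mean.** Call the factors $I/n$ displayed in $h$ *caps*. Each covariance that we use is a sum of tensors $M\otimes(Q_1/n)\otimes(Q_2/n)\otimes\cdots$ with $Q_s\in\{Q_o,Q_f\}$. Call the factors $Q_s/n$ *rungs*. A rung has one leg in each copy of $h$.

Expand $\mathbb E_Yh^2$ by the product formula. Suppose a matching joins a cap or rung to a different cap or rung, or to a leg of $M$. This produces a spare factor $1/n$, so by B.2 the term has size at most $|M|/n\le|M|/K$.

In all other terms, every cap is unmatched, and every rung is either unmatched or closed on itself. Row legs of $M$ may be contracted with column legs of $M$. A closed old rung contributes $1/K$, and any other closed rung contributes $1-1/K$.

Inside $\mathrm{He}[\cdot]$, we write tensor products as ordinary products, with $t=I/n$ and $t_o=Q_o/n$.

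**Step 2: the unperturbed mean.** Let $D=0$. The pair of terms $(i,a),(i,a')$ involves the covariance $n^{-\lambda_i}B^i_{aa'}\Pi_{\lambda_i/2-\max(a,a')}$. Expand it into rungs.

Terms with a closed old rung have size $O(1/K)$. Any other leading term of degree at most $2\ell$ has at most $\ell-a-a'$ old rungs. By (5), the projection excludes none of these. So up to size $O(1/K)$, the pair contributes
$$P_{<k}\,\mathrm{He}\big[B^i_{aa'}\,t^{a+a'}(1+t)^{\lambda_i}\big].$$
Lemma 2 now gives $\mathbb E_YP_{<k}h^2=1+F_0$ with $|F_0|\lesssim1/K$.

**Step 3: prescribing the mean.** For general $D$, the mean is $1+F_0+\Phi(D)$, where $\Phi$ is linear. Let $M$ be a symmetric $n^j\times n^j$ matrix, and let $b,b'\ge0$ satisfy $b+b'+j\le\ell$. Put $i=a=\lceil b/2\rceil$ and $a'=\lfloor b/2\rfloor$. Consider the single perturbation
$$D^i=\tfrac12(E_{aa'}+E_{a'a})\otimes n^jM\otimes Q_o^{\otimes b'}\otimes Q_f^{\otimes(\lambda_i-j-b')},$$
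where $E_{aa'}$ is a matrix unit. Its norm is at most $n^j\|M\|$. By (5), the projections do not affect it. By Step 1, up to size $O(n^j\|M\|/K)$,
$$\Phi(D)=P_{<k}\,\mathrm{He}\Big[t^b\,t_o^{b'}\,(1+t-t_o)^{\lambda_i-j-b'}\Big(M+\sum M'\Big)\Big],$$
where $M'$ ranges over the nontrivial row-column contractions of $M$.

The right side is $\mathrm{He}[t^bt_o^{b'}M]$ plus boundedly many terms that have either smaller $j$, or the same $M$ and larger $b+b'$. Each $M'$ may be replaced by its symmetric part. We cancel these extra terms by induction, first on increasing $j$ and then on decreasing $b+b'$.

It follows that for every even $G$ of degree at most $2\ell$, there is a $D$ with
$$\|D\|\le C|G|,\qquad|\Phi(D)-G|\le C|G|/K.$$
If $K\ge2C$, repeating this on the residual gives $\Phi(D)=G$ exactly, with $\|D\|\le2C|G|$. Take $G=F-F_0$. For large $K$ and small $c$ this $D$ is admissible, and
$$\mathbb E_YP_{<k}h^2=1+F.$$

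**Step 4: the fluctuation.** Fix two terms $(i,a),(i',a')$ of $h$ and a matching that leaves at most $2\ell$ legs free. Write $\lambda,\lambda'$ for $\lambda_i,\lambda_{i'}$, and $Y,Y'$ for the two projected Gaussian tensors.

The matching joins the caps into chains. A chain of $m$ caps contributes:

- $n^{1-m}(I/n)$ if both ends are free;
- $n^{1-m}$ if it is a cycle, in which case $m\ge2$;
- $n^{-m}$ if an end is attached to $Y$ or $Y'$.

After centering, the term is therefore $n^{-\gamma}\,\mathrm{He}[t^bW]$. Here $W$ is a centered contraction of $Y\otimes Y'$ with $2j$ free legs, and
$$b+j\le\ell,\qquad\gamma\ge(a+a'-b)/2.\tag{6}$$
If some chain is attached to $Y$ or $Y'$, the lower bound on $\gamma$ improves by $1/2$.

Suppose $W$ contracts $e$ pairs of legs between $Y$ and $Y'$, and $s$ and $s'$ pairs within $Y$ and $Y'$. Let $m,m'$ be the numbers of free legs of $Y,Y'$. Then $m+m'=2j$ and $\lambda+\lambda'=2(j+e+s+s')$.

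We first reduce to tensors with independent entries. For a bilinear map $\mathcal B$ and an independent copy $\tilde Y$ of a centered Gaussian vector $Y$, Jensen's inequality and the rotation $(Y\pm\tilde Y)/\sqrt2$ give
$$\mathbb E\|\mathcal B(Y,Y)-\mathbb E\mathcal B(Y,Y)\|\le2\,\mathbb E\|\mathcal B(Y,\tilde Y)\|.$$
So we may take $Y,Y'$ independent. Their covariances are at most $Cn^{-\lambda}I$ and $Cn^{-\lambda'}I$, and by Jensen's inequality again we may assume equality. Then $W$ is a constant multiple of
$$n^{(s+s'-\lambda-\lambda')/2}\sum_{\nu=1}^{n^e}G_\nu\otimes G'_\nu,$$
where all entries are independent standard Gaussians.

Arrange $G_\nu$ as an $\alpha\times\beta$ matrix and $G'_\nu$ as an $\alpha'\times\beta'$ matrix, with
$$\alpha=n^{\lceil m/2\rceil},\quad\beta=n^{\lfloor m/2\rfloor},\quad\alpha'=n^{\lfloor m'/2\rfloor},\quad\beta'=n^{\lceil m'/2\rceil}.$$
For $N\times N$ matrices $X_l$ and independent standard Gaussians $\xi_l$, the Gaussian series bound [15, Theorem 4.1.1] is
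$$\mathbb E\Big\|\sum\xi_lX_l\Big\|\le\sqrt{2\log(2N)}\,\max\Big(\Big\|\sum X_lX_l^\top\Big\|,\Big\|\sum X_l^\top X_l\Big\|\Big)^{1/2}.$$
Apply it conditionally on $G'$. Then use $\mathbb E\|\sum_\nu G'_\nu G_\nu'^\top\|\lesssim\alpha'+n^e\beta'$ and its transposed version. This gives
$$\mathbb E\Big\|\sum_\nu G_\nu\otimes G'_\nu\Big\|\lesssim\sqrt{\log n}\,\big(n^{j+e}+\alpha\beta'+\alpha'\beta\big)^{1/2}\lesssim\sqrt{\log n}\;n^{(j+\max(e,1))/2}.$$
Thus $\mathbb E|W|\lesssim n^{j-(\lambda+\lambda')/4}\log n$ if $e\ge1$. If $e=0$, there is an extra factor $\sqrt n$.

That extra factor is always compensated. A nonzero term of $h$ has $\lambda\ge2a$, and hence $\lambda\ge k/2$. So $\lambda+\lambda'>2j$, and $e=0$ forces $s+s'\ge1$. A contraction within $Y$ or $Y'$ must pass through a chain of caps, which improves (6) by $1/2$.

In all cases the expected size of the term is $O(n^{\kappa}\log n)$, where
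$$\kappa=j+\frac b2-\frac{(\lambda+2a)+(\lambda'+2a')}4\le\ell-\frac k2\le-\frac12 .$$
There are boundedly many terms, so some realization of $h$ has property 2. ∎

### B.4 Iterating the Correction

Take a large $n_0$, and let $n_m=K^mn_0$. We construct $g_m$ on $\mathbb R^{n_m}$, with Hermite degrees in $[k,p]$, such that
$$P_{<k}g_m^2=s_m+F_m,\qquad s_m\ge1\text{ constant},\qquad|F_m|\le n_0^{-m/3}.$$
Lemma 3 with $F=0$ gives $g_1$. Given $g_m$, let $\theta=K^\ell n_0^{-m/3}/c$. Apply Lemma 3 on $\mathbb R^{n_{m+1}}$ to $-F_m/\theta$, and set $g_{m+1}=g_m+\sqrt\theta\,h$.

Consider a Hermite monomial of $h$ with old degree $o$ and remaining degree $o'\ge o$. Its product with $g_m$ has all Hermite degrees at least $(k-o)+o'\ge k$. Hence $P_{<k}(g_mh)=0$. We may therefore take $s_{m+1}=s_m+\theta$, and for large $n_0$,
$$|F_{m+1}|\le C\theta\,n_{m+1}^{-1/2}\log n_{m+1}\le n_0^{-(m+1)/3}.$$

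Stop at $m=\lceil\log n_0\rceil$. The dimension is $n_0^{O(1)}$, the error is $O(e^{-(\log n_0)^2/3})$, and $\|g_m\|^2\ge1/2$. Normalizing $g_m$ and choosing $\log n_0\asymp\sqrt{\log(1/\zeta)}$ proves Theorem 3(b). ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

Fix $V$. Let $A=\mathbb E[Z_V]$ and $M=AA^\top$.

**Lemma 4.** We have $\|A\|_F\lesssim1$, and $w^\top Mw\lesssim\|\Pi^\star w\|^2$ for all $w\in V^\perp$. Moreover,
$$\mathbb E\,\mathrm{Var}(f^\star\mid x_V)\lesssim r^4\sqrt{r\|M\|}.$$

*Proof.* Assumption 2 gives $\mathbb E[y^2\mid x]=f^\star(x)^2+\varsigma^2$. By Gaussian integration by parts, the columns of $A$ are $\mathbb E[h\,\nabla_\perp(f^\star)^j]$. They lie in the projection of $S^\star$ onto $V^\perp$, so $M$ has rank at most $r$.

Let $F_j$ be the part of $(f^\star)^j$ whose Hermite degree in $x_\perp$ lies in $[1,k]$. For $w\in V^\perp$,
$$w^\top Mw=\sum_{j=1}^2\|\partial_wF_j\|^2\le\sum_{j=1}^2\|\partial_w(f^\star)^j\|^2\lesssim\|\Pi^\star w\|^2.$$
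Summing the identity over an orthonormal basis of $V^\perp$ gives $\|F_1\|^2+\|F_2\|^2\le\operatorname{tr}M\lesssim1$.

For fixed $x_V$, let $\mu=\mathbb E[f^\star\mid x_V]$ and $g=f^\star-\mu$. As a function of $x_\perp$, the polynomial $g$ depends on at most $r$ directions. It satisfies $P_{[1,k]}g=F_1$ and $P_{[1,k]}g^2=F_2-2\mu F_1$. Apply Theorem 3(a), average over $x_V$, and use Cauchy–Schwarz:
$$\mathbb E\,\mathrm{Var}(f^\star\mid x_V)\lesssim r^4(\|F_1\|+\|F_2\|)\lesssim r^4\sqrt{r\|M\|}.\qquad∎$$

**Lemma 5.** Let $b$ be the number of columns of $Z_V$. For $n\ge d$,
$$\mathbb E\|\hat A_1\hat A_2^\top-M\|\lesssim\log^C(nb)\Big(\sqrt{d/n}+\sqrt{db}/n\Big).$$

*Proof.* A polynomial vector field $\phi$ of bounded degree satisfies
$$\|x\cdot\phi-\operatorname{div}\phi\|^2\le\|\phi\|^2+\|\nabla\phi\|^2\lesssim\|\phi\|^2.$$
By hypercontractivity and Assumption 2, every fixed matrix $W$ therefore satisfies $\|\langle W,Z_V\rangle\|_{L^q}\lesssim q^C\|W\|_F$.

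For a fixed matrix $R$, let $X=(Z_V-A)R$. The last bound implies
$$\|\mathbb EXX^\top\|\lesssim\|R\|_F^2,\qquad\|\mathbb EX^\top X\|\lesssim d\|R\|^2,\qquad\big\|\|X\|_F\big\|_{L^q}\lesssim q^C\sqrt d\,\|R\|_F.$$
For independent centered matrices $X_i$, [16, Theorem 1] bounds $\mathbb E\|\sum X_i\|$ by a logarithm of the dimensions times
$$\Big\|\sum\mathbb EX_iX_i^\top\Big\|^{1/2}+\Big\|\sum\mathbb EX_i^\top X_i\Big\|^{1/2}+\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.$$
Consequently,
$$\mathbb E\|(\hat A_1-A)R\|\lesssim\log^C(nb)\,\frac{\|R\|_F+\sqrt d\,\|R\|}{\sqrt n}.$$

We use this three times, omitting logarithms. Taking $R=A^\top$ bounds the two linear error terms by $\sqrt{d/n}$. Taking $R=I$ gives $\mathbb E\|\hat A_2-A\|\lesssim\sqrt{(b+d)/n}$. We also have $\mathbb E\|\hat A_2-A\|_F\lesssim\sqrt{db/n}$. Finally, condition on $\hat A_2$ and take $R=(\hat A_2-A)^\top$. This bounds the quadratic error term by $(\sqrt{db}+d)/n$. ∎

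*Proof of Theorem 1.* Set $\eta=c\varepsilon^4/r^9$, and suppose that every estimate of $M$ has error at most $\eta$.

Each added vector $w$ lies in $V^\perp$ and has $w^\top Mw\ge\eta$. By Lemma 4, $\|\Pi^\star w\|^2\gtrsim\eta$. The added vectors are orthonormal, so these squared norms sum to at most $r$. The loop therefore stops within $T=O(r/\eta)$ rounds. At that point $\|M\|\le3\eta$, and Lemma 4 gives $\mathbb E\,\mathrm{Var}(f^\star\mid x_V)\le\varepsilon^2/2$.

In these rounds $b\lesssim T^{2p}d^{k-1}$. Since $k\ge2$, Lemma 5 and Markov's inequality show that a batch size $n=\tilde O(d^{k/2})(r/\varepsilon)^{O(p)}$ makes all $T$ estimates accurate with probability $0.995$. Step 3 adds expected squared error $O(T^p/n)$. With the same form of $n$, this error is at most $\varepsilon^2/2$ with probability $0.995$. All matrices involved have size polynomial in $n$. ∎

*Proof of Corollary 1.* Let $\Pi_\perp$ project onto $V^\perp$. Then
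$$\gamma\|\Pi_\perp\Pi^\star\|_F^2\le\mathbb E\|\nabla_\perp f^\star\|^2\le p\,\mathbb E\,\mathrm{Var}(f^\star\mid x_V)\le p\varepsilon^2.$$
For the new target $g^\star$, the Poincaré inequality gives
$$\mathbb E\,\mathrm{Var}(g^\star\mid x_V)\le\|\Pi_\perp\Pi^\star\|^2\,\mathbb E\|\nabla g^\star\|^2\le p^2\varepsilon^2/\gamma.$$
The error of step 3 is bounded as above. ∎

## Appendix D. Proof of Theorem 2

Write $P=P_{[1,k-1]}$. Take $g$ from Theorem 3(b) with $\zeta=d^{-p}$. On $N=\lceil\exp(C_2\sqrt{\log d})\rceil$ independent blocks, define
$$f(z)=N^{-1/2}\sum_{i=1}^Ng(z_i).$$
This polynomial has $r=\exp(O(\sqrt{\log d}))$ variables. It satisfies $\|f\|=1$, $P_{<k}f=0$ and $\|Pf^2\|\le d^{-p}$.

We use Rosenthal's inequality in the form $\|\sum X_i\|_{L^q}\lesssim\sqrt q\,\|\sum X_i\|+q\,\|\max_i|X_i|\|_{L^q}$ [17]. With $q=\log d$, it gives
$$\Pr(|f|>T)\le d^{-4p},\qquad T=C_1\sqrt{\log d},$$
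where $C_1$ does not depend on $C_2\ge1$.

Since $Pg=0$, Taylor's theorem gives $\|Pe^{\mathrm i\omega g/\sqrt N}\|\lesssim\omega^2/N$. A Hermite monomial of degree less than $k$ has degree less than $k$ in each block. Hence
$$\|Pe^{\mathrm i\omega f}\|^2\le\min\big\{1,\ (1+C\omega^4/N^2)^N-1\big\}\lesssim\omega^4/N.\tag{7}$$

### D.1 The Noise

Let $\psi$ be the centered logistic density with variance $\varsigma^2$. It satisfies $|\psi^{(j)}|\lesssim\psi$ for $j\le4$, so $e^{-C|s|}\le\psi(y-s)/\psi(y)\le e^{C|s|}$. Let $\chi$ be a smooth $[0,1]$-valued cutoff with four bounded derivatives, equal to $1$ on $[-T,T]$ and to $0$ outside $[-T-1,T+1]$. Define
$$G_y(s)=\chi(s)\big(\psi(y-s)-\psi(y)\big),\qquad R(z,y)=P[G_y(f)](z).$$
Integration by parts gives $|\hat G_y(\omega)|\le e^{CT}\psi(y)/(1+\omega^4)$.

The moments $\mu_j(z)=\int y^jR(z,y)\,dy$ are
$$\mu_0=0,\qquad\mu_1=P[\chi(f)f],\qquad\mu_2=P[\chi(f)f^2].$$
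The bounds on $Pf$, on $Pf^2$ and on the tail of $f$ give $\|\mu_1\|+\|\mu_2\|\lesssim d^{-p}$.

Choose bounded functions $b_1,b_2$ supported on $[-1,1]$ with $\int y^ib_j\,dy=\delta_{ij}$ for $i=0,1,2$. Put $\tilde R=R-\mu_1b_1-\mu_2b_2$. For every $z$, the moments of $\tilde R(z,\cdot)$ of orders $0,1,2$ vanish. Fourier inversion gives
$$|\tilde R(z,y)|\le e^{CT}\psi(y)S(z),\qquad S=|\mu_1|+|\mu_2|+\int\frac{|Pe^{\mathrm i\omega f}|}{1+\omega^4}\,d\omega .$$
By (7) and hypercontractivity, $\|S\|_{L^q}\lesssim q^{k/2}N^{-1/2}$. So the set $\mathcal G=\{|f|\le T,\ S\le N^{-1/4}\}$ has probability at least $1-2d^{-4p}$.

Define the conditional density of the label by
$$\pi(y\mid z)=\psi(y-f(z))-\mathbf 1_{\mathcal G}(z)\,\tilde R(z,y).$$
The correction is at most $e^{CT}N^{-1/4}\psi(y-f(z))$ in absolute value, and this factor is $o(1)$ once $C_2$ is large. So $\pi$ is a probability density, with mean exactly $f(z)$ and variance exactly $\varsigma^2$. This proves Assumption 2 and the last statement of the theorem.

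For $U\in\mathbb R^{r\times d}$ with orthonormal rows, draw $y\sim\pi(\cdot\mid Ux)$. The target is then $f(Ux)$.

### D.2 Pairwise Correlations

Consider the auxiliary density
$$\pi^\circ(y\mid z)=\psi(y)+G_y(f(z))-\mathbf 1_{\mathcal G}(z)\,\tilde R(z,y).$$
It equals $\pi$ when $|f|\le T$. Replacing $\pi$ by $\pi^\circ$ therefore changes the mean of any query by at most $2d^{-4p}<\tau/2$. Also, $\pi^\circ/\psi$ lies between $e^{-CT}$ and $e^{CT}=d^{o(1)}$.

Let $\bar\pi(y)=\mathbb E_z\pi^\circ(y\mid z)$ and $\Lambda=\pi^\circ/\bar\pi-1$. Then $|\Lambda|\le d^{o(1)}$ and $\mathbb E_z\Lambda=0$. By construction,
$$P\pi^\circ=\mu_1b_1+\mu_2b_2+P[\mathbf 1_{\mathcal G^c}\tilde R].$$
It follows that $\|P\Lambda(\cdot,y)\|\le d^{-p+o(1)}$, uniformly in $y$.

Let the null distribution have $x\sim N(0,I_d)$ and an independent label $y\sim\bar\pi$. Write $\Lambda_U(x,y)=\Lambda(Ux,y)$. The degree $j$ Hermite components of $\Lambda_U$ and $\Lambda_{U'}$ are paired through $(UU'^\top)^{\otimes j}$. So under the null distribution,
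$$|\langle\Lambda_U,\Lambda_{U'}\rangle|\le d^{o(1)}\big(d^{-2p}+\|UU'^\top\|^k\big).\tag{8}$$

### D.3 Counting Queries

For independent uniformly random $U,U'$, concentration on the sphere and a net argument give
$$\Pr\Big(\|UU'^\top\|>C\sqrt{(r+s)/d}\Big)\le e^{-s}.$$
Take $s=d^{2\delta/k}$. By a union bound, there is a family of $\lfloor e^{s/2}\rfloor$ matrices such that, for every distinct pair, (8) is at most $d^{-k/2+\delta+o(1)}=o(\tau^2)$.

Fix a query $q$, and let $\mathcal A$ be the set of members with $\langle q,\Lambda_U\rangle>\tau/2$. By Cauchy–Schwarz,
$$|\mathcal A|^2\tau^2/4\le\Big\|\sum_{U\in\mathcal A}\Lambda_U\Big\|^2\le|\mathcal A|\,d^{o(1)}+|\mathcal A|^2\,o(\tau^2).$$
So $|\mathcal A|\le d^{k/2}$. The same holds for $-q$.

Let the oracle return the null expectation whenever that answer is valid, and fix the learner's randomness. All but $2d^{k/2}\exp(d^{\delta/k})$ members produce the null transcript, and hence the same output. The exceptions are an $o(1)$ fraction of the family.

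Distinct targets are at squared distance $2-o(1)$. That one output is therefore within squared distance $1/3$ of at most one of them. Averaging over the learner's randomness proves Theorem 2. ∎
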